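# Joint Estimation of Link Functions in a Functional Varying-Coefficient Single-Index Model: The Minimax Constant and Its Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional varying-coefficient single-index model of Li, Huang and Zhu (2017) describes several imaging measures at once, yet each link function is estimated from one measure. We ask how much the other measures can reveal about it.

We assume Gaussian errors on a fixed grid, identified indices, and bounded covariates, one of which has a bounded conditional density. We find the asymptotic minimax integrated squared error, with its constant, over a local second-order Sobolev class. An estimator that knows the Sobolev radius, but not the indices, covariance or design, attains it uniformly in the indices. The constant is determined by the return probabilities of a random walk.

If the remaining index covariates are integer valued and an overlap condition holds, the constant depends on the arithmetic of the differences between the index vectors. For two correlated measures, it is discontinuous exactly where the coordinates of the difference are rationally dependent. For measures sharing a random intercept on $M$ grid points, the effective noise variance has order $1$, $M^{-1/2}$, $M^{-1}\log M$ or $M^{-1}$, according as these coordinates have rational rank at most one, two, three, or at least four.

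**Keywords:** Effective resistance; Functional response; Pinsker constant; Seemingly unrelated regression; Single index model.

## 1 Introduction

This paper concerns the link functions in the functional varying-coefficient single-index model of Li, Huang & Zhu (2017). For subject $i\le n$, measure $j\le J$ and locations $s_1,\dots,s_M$, the model is

$$y_{ij}(s_m)=X_i^T\alpha_j(s_m)+g_j(Z_i^T\beta_j)+\eta_{ij}(s_m)+\varepsilon_{ij}(s_m).\tag{1}$$

The measures, such as fractional anisotropy and mean diffusivity, have their own links $g_j$ and index vectors $\beta_j$, and their individual curves $\eta_{ij}$ are correlated. The refined estimator of Li, Huang and Zhu exploits correlation between locations, but it computes $g_1$ from the first measure alone. How well can $g_1$ be estimated from all $J$ measures?

Write $Z=(A,D^T)^T$, where $A$ is a continuous covariate and $D\in\mathbb R^d$. Rescale the indices so that

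$$U_j=Z^T\beta_j=A+b_j^TD.$$

After the locations are combined, (1) is a system of seemingly unrelated regressions (Zellner, 1962) on $U_1,\dots,U_J$, with a $J\times J$ error covariance $\Sigma$.

Two cases are well understood. If the regressors coincide, the relevant variance is $\Sigma_{11}$. If they have a joint density, the methods developed for clustered data by Wang (2003), Lin & Carroll (2006) and Carroll et al. (2009) lead to the conditional variance $1/(\Sigma^{-1})_{11}$. Chen, Fan & Jin (2008) allow ties within clusters and study minimaxity among linear smoothers. See also Welsh & Yee (2006) for vector responses, and Cheng, Honda & Li (2016) for efficient estimation of parametric components.

The application in Li, Huang & Zhu (2017) points to a third case. Its index consists of age, years of education and three indicators. When $D$ is discrete, $U_2-U_1$ takes finitely many values, so distinct indices neither coincide nor have a joint density. Our results cover all three cases and go beyond the earlier work in three ways, under the conditions of Section 3.

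(i) We obtain the exact minimax constant among all estimators, for any bounded distribution of $D$. The result is uniform in the indices, and so includes the transition as they approach each other.

(ii) We identify the constant through a random walk. For integer covariates with overlap and two correlated measures, it jumps at every rational relation among the coordinates of $b_2-b_1$.

(iii) For such covariates and a shared random intercept, the value of a finer grid is governed by Pólya's recurrence theorem. The conditional variance has the correct order in $M$ only when the associated lattice walk is transient.

Several tools are borrowed. The filter and the Gaussian prior follow Pinsker (1980); see Golubev (1991) for local classes and Efromovich & Pinsker (1996) for scalar heteroscedastic regression. Smoothing an undersmoothed binned fit follows Horowitz, Klemelä & Mammen (2006). Alternating conditional expectations go back to Breiman & Friedman (1985). The connection between least squares and electrical networks is known for finite designs (Tjur, 1991; Jochmans & Weidner, 2019). Arithmetic enters a different minimax problem, boxcar deconvolution, in Johnstone & Raimondo (2004).

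Section 2 gives the estimator and Section 3 states the theorems. Section 4 contains examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The Estimation Procedure

We estimate $g_1$ on a compact interval $\mathcal T$, inside a compact interval $\mathcal U$ that contains all possible index values. Put $a_j=M^{-1}\sum_m\alpha_j(s_m)$. The pair $\theta_j=(a_j,b_j)$ lies in a known compact set $\Theta_j$. If $X$ contains an intercept, $\Theta_j$ fixes the corresponding coordinate of $a_j$ at zero.

Let $\Phi$ be the $JM\times JM$ covariance of a subject's errors $\eta+\varepsilon$, and set

$$N=I_J\otimes 1_M,\qquad \Omega=N^T\Phi^{-1}N,\qquad \Sigma=\Omega^{-1}.$$

For $\phi=(\phi_1,\dots,\phi_J)$, write $\phi[Z]=(\phi_1(U_1),\dots,\phi_J(U_J))^T$. A star denotes the adjoint, and $\mathcal FK(\omega)=\int e^{-\mathrm i\omega x}K(x)\,dx$.

### 2.1 Varying Coefficients, Index Vectors and Covariance

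**Step 0.** Use the first $n_0=\lceil n/\log n\rceil$ subjects. Let $\bar y_j$ be their vector of grid averages and $\mathbf X$ their design matrix. For $\theta=(a,b')$, let $\Pi_\theta$ project onto the functions of $A_i+b'^TD_i$ that are linear on each of $\lceil n^{2/7}\rceil$ equal cells of $\mathcal U$. Choose $(\hat a_j,\hat b_j)$ to minimize

$$\frac{\|(I-\Pi_\theta)(\bar y_j-\mathbf Xa)\|^2}{n_0-\operatorname{rank}\Pi_\theta}\tag{2}$$

over an $n^{-1}$-net of $\Theta_j$ of polynomial size. Let $\hat\alpha_j(s_m)$ be $\hat a_j$ plus the least squares coefficient of $y_{ij}(s_m)-\bar y_{ij}$ on $X_i$. Let $\hat\Phi$ be the second moment matrix of the residuals from (1), using the link values fitted in (2).

### 2.2 Joint Estimation of the Link Function

The following steps use the other $n_1=n-n_0$ subjects, with $\hat b$ in place of $b$ in $\phi[Z]$.

**Step 1.** Stack the values $y_{ij}(s_m)-X_i^T\hat\alpha_j(s_m)$ into $y_i'$, and put

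$$\hat\Omega=N^T\hat\Phi^{-1}N,\qquad Y_i=\hat\Omega^{-1}N^T\hat\Phi^{-1}y_i'.$$

**Step 2.** Divide $\mathcal U$ into bins with lengths of order $n^{-1/2}$, so that $\mathcal T$ is a union of bins. Among vectors $\phi$ of step functions on these bins, let $\tilde g$ minimize

$$\sum_i(Y_i-\phi[Z_i])^T\hat\Omega(Y_i-\phi[Z_i]).$$

Taking the supremum over complex step functions, compute

$$\hat v(\omega)=\sup_\phi\frac{|\int_{\mathcal T}e^{-\mathrm i\omega t}\phi_1(t)\,dt|^2}{\hat{\mathcal I}(\phi)},\qquad \hat{\mathcal I}(\phi)=\frac1{n_1}\sum_i\phi[Z_i]^*\hat\Omega\phi[Z_i].$$

**Step 3.** Pinsker's kernel $K$ satisfies $\mathcal FK(\omega)=(1-\omega^2)_+$. Let $K_n$ be its version supported in $[-\log n,\log n]$, constructed in Lemma 4. With $L$ the Sobolev radius in (A3) below, choose $\hat h\in[n^{-1/4},n^{-1/6}]$ to minimize

$$Lh^4+\frac1{2\pi n}\int|\mathcal FK_n(h\omega)|^2\hat v(\omega)\,d\omega.\tag{3}$$

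Set $\hat g_1(t)=\int K_n(x)\tilde g_1(t-\hat hx)\,dx$. Within $\hat h\log n$ of an endpoint of $\mathcal T$, use instead $\int_0^1(4-6x)\tilde g_1(t\pm n^{-1/4}x)\,dx$, with the sign pointing inward. Truncate the result at $\pm\log n$. If it is not well defined, set it to zero.

## 3 Asymptotic Properties

We use the following assumptions.

**(A1)** $J$ and $M$ are fixed, and subjects are independent and identically distributed. The errors $\eta+\varepsilon$ are $N(0,\Phi)$, with $\Phi$ nonsingular, and are independent of $(X,Z)$.

**(A2)** $(X,Z)$ is bounded and $E(XX^T)$ is nonsingular. Given $D=z$, the covariate $A$ has a density $p_z$, bounded uniformly in $z$. Write $\mu$ for the law of $D$, so that $U_j$ has density $f_j(u)=\int p_z(u-b_j^Tz)\,\mu(dz)$. The density $f_1$ is bounded away from zero on $\mathcal T$, uniformly over $\Theta_1$.

**(A3)** For fixed $g_j^0\in C^2(\mathcal U)$ and $\epsilon_0,L>0$, the links belong to

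$$\mathcal G=\Big\{g:\ \max_j\|g_j-g_j^0\|_{C^{1,1/2}(\mathcal U)}\le\epsilon_0,\quad \int_{\mathcal T}(\ddot g_1-\ddot g_1^0)^2\le L\Big\}.$$

**(A4)** There is $c>0$ such that, for all $j$, all $g\in\mathcal G$ and all $\theta_j,\theta=(a,b')\in\Theta_j$,

$$E\operatorname{var}\{X^T(a_j-a)+g_j(U_j)\mid A+b'^TD\}\ge c|\theta-\theta_j|^2.$$

Assumption (A4) is an identification condition. By a first-order expansion, it holds if $E\operatorname{cov}\{(X^T,\dot g_j^0(U_j)D^T)^T\mid U_j\}$, with the intercept omitted, is uniformly positive definite, and $\epsilon_0$ and the diameters of the $\Theta_j$ are small. The estimator uses neither $g^0$ nor $\epsilon_0$.

Define the noise spectrum and its Pinsker risk by

$$v_b(\omega)=\sup_\phi\frac{|\int_{\mathcal T}e^{-\mathrm i\omega t}\phi_1(t)\,dt|^2}{E\{\phi[Z]^*\Omega\phi[Z]\}},$$

$$\mathcal P_n(b)=\min_{h>0}\Big\{Lh^4+\frac1{2\pi n}\int(1-h^2\omega^2)_+^2\,v_b(\omega)\,d\omega\Big\}.\tag{4}$$

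The supremum is over the complex space $\mathcal H_b=\bigoplus_jL^2(f_j)$.

**Theorem 1.** *Suppose that (A1)–(A4) hold. As $n\to\infty$, uniformly in $(\alpha,b)$, we have $\mathcal P_n(b)\asymp n^{-4/5}$ and the following results.*

*(i) Every estimator $\check g$, even one that knows $\alpha$, $b$, $\Phi$ and the design distribution, satisfies*

$$\sup_{g\in\mathcal G}E\int_{\mathcal T}(\check g-g_1)^2\ge\{1-o(1)\}\mathcal P_n(b).$$

*(ii) The estimator of Section 2 satisfies*

$$\sup_{g\in\mathcal G}E\int_{\mathcal T}(\hat g_1-g_1)^2\le\{1+o(1)\}\mathcal P_n(b).$$

To evaluate (4), let $P_{jk}(u,\cdot)$ be the law of $U_k$ given $U_j=u$. A step of $P_{jk}$ picks a subject whose $j$th index is $u$ and moves to that subject's $k$th index. Put $\kappa=1/\lambda_{\max}(\Omega)$ and $B=I-\kappa\Omega$, and define

$$G(t)=\kappa\sum_{m\ge0}\ \sum_{\substack{j_0,\dots,j_m\\ j_0=j_m=1}}B_{j_0j_1}\cdots B_{j_{m-1}j_m}\,(P_{j_0j_1}\cdots P_{j_{m-1}j_m})(t,\{t\}).\tag{5}$$

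The inner sum equals one when $m=0$. The last factor is the probability of returning exactly to $t$.

**Theorem 2.** *Suppose that (A1)–(A2) hold and $b$ is fixed. Then*

$$n^{4/5}\mathcal P_n(b)\to(5L)^{1/5}\Big\{\frac{2V(b)}{3\pi}\Big\}^{4/5},\qquad V(b)=\int_{\mathcal T}\frac{G(t)}{f_1(t)}\,dt.$$

*For almost every $t\in\mathcal T$, the series (5) converges and has the following properties.*

*(i) $1/\Omega_{11}\le G(t)\le\Sigma_{11}$. The upper bound is attained if all $b_j$ coincide. The lower bound is attained if $(b_j-b_1)^TD$ has no atoms for every $j\ge2$.*

*(ii) If $J=2$ and $\rho$ is the correlation in $\Sigma$, then*

$$G(t)=\Sigma_{11}(1-\rho^2)\sum_{m\ge0}\rho^{2m}(P_{12}P_{21})^m(t,\{t\}).\tag{6}$$

*(iii) If $D$ takes finitely many values, then*

$$\frac{G(t)}{f_1(t)}=\sup_\phi\frac{\phi_1(t)^2}{\mathcal E(\phi)},\qquad \mathcal E(\phi)=\sum_z\sum_{a\in\mathbb R}\mu\{z\}\,p_z(a)\,\phi[a,z]^T\Omega\,\phi[a,z],\tag{7}$$

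*where the supremum is over real functions of finite support.*

Thus $G$ is the effective noise variance. Formula (7) is the variational formula for an effective resistance, in a network whose nodes are index values and whose connections are subjects.

For comparison, apply the theorems with $J=1$. An estimator that uses only the first measure faces the variance $(1_M^T\Phi_1^{-1}1_M)^{-1}$, where $\Phi_1$ is the first block of $\Phi$. This is at least $\Sigma_{11}$, by the Gauss–Markov theorem. By (6), a second measure strictly lowers the minimax constant whenever $\rho\ne0$ and the walk can leave its starting point, for starting points in a subset of $\mathcal T$ of positive measure.

The next theorem shows that the gain from distinct indices emerges at separation $n^{-1/5}$.

**Theorem 3.** *Suppose that (A1)–(A2) hold and $b_j=b^\circ+n^{-1/5}c_j$, with $b^\circ$ and the $c_j$ fixed. Let $f$ be the density of $U=A+b^{\circ T}D$, and let $\Psi_t(x)$ have entries $E\{e^{\mathrm ix(c_k-c_j)^TD}\mid U=t\}$. With $\odot$ the entrywise product,*

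$$n^{4/5}\mathcal P_n(b)\to\min_{h>0}\Big[Lh^4+\frac1{2\pi}\int(1-h^2x^2)_+^2\int_{\mathcal T}\frac{[\{\Omega\odot\Psi_t(x)\}^{-1}]_{11}}{f(t)}\,dt\,dx\Big].$$

We now turn to integer covariates. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.

**(A5)** $D$ takes finitely many values in $\mathbb Z^d$, and each of $0,\mathbf e_1,\dots,\mathbf e_d$ has positive probability. Given any of these $d+1$ values, the density of $U_1$ is bounded away from zero on a common compact interval $\mathcal O\supset\mathcal T$ of length at least $2\max_j\|b_j-b_1\|_\infty$.

**Theorem 4.** *Let $J=2$ and $\rho\ne0$. Suppose that (A1)–(A2) hold, and that (A5) holds at an interior point $b$ of the set of allowed indices. Then $V$ is upper semicontinuous at $b$. It is continuous at $b$ if and only if the coordinates of $b_2-b_1$ are linearly independent over $\mathbb Q$.*

Hence the minimax constant has a dense set of discontinuities in any open region where (A5) holds. The estimator attains it at all these points without having to decide whether a rational relation holds.

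Finally, suppose that the measures share a random intercept:

$$\eta_{ij}(s_m)=\xi_i+\eta_{ij}^\circ(s_m),\qquad \sum_m\eta_{ij}^\circ(s_m)=0.\tag{8}$$

Here $\xi_i\sim N(0,\tau^2)$, the vector $\eta_i^\circ$ is centred Gaussian, and the measurement errors are independent $N(0,\sigma^2)$ variables. The three components are independent, and $\tau,\sigma>0$.

**Theorem 5.** *Suppose that (A1), (A2), (A5) and (8) hold, with $b$ fixed. Let $r$ be the dimension over $\mathbb Q$ of the span of all coordinates of $b_2-b_1,\dots,b_J-b_1$. Then, with constants independent of $M\ge2$,*

$$V(b)\asymp\begin{cases}1,&r\le1,\\ M^{-1/2},&r=2,\\ M^{-1}\log M,&r=3,\\ M^{-1},&r\ge4.\end{cases}$$

Under (8), a single measure has effective variance at least $\tau^2$ however fine the grid is, while $1/\Omega_{11}\asymp M^{-1}$ for $J\ge2$. For almost every $b$, we have $r=(J-1)d$. To reach the order $M^{-1}$, two measures therefore need four integer covariates, and a single binary covariate needs five measures.

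## 4 Examples

Let $J=2$, $b_1=0$ and $\mathcal T\subset(0,2)$. Let $A$ be uniform on $[0,2]$ and independent of $D$. We evaluate $G/\Sigma_{11}$ from (6), giving numerical values at $\rho=0.9$. The conditional variance formula would give $1-\rho^2=0.19$ in every case.

*One binary covariate.* Let $D$ be Bernoulli$(1/2)$ and $b_2=1$. The walk has two states and switches with probability $1/4$. Its return probabilities are $(1+2^{-m})/2$, so

$$G/\Sigma_{11}=\tfrac12+\frac{1-\rho^2}{2-\rho^2}\approx0.66.$$

If instead $b_2\to0$ through nonzero values, the return probabilities tend to $\binom{2m}{m}4^{-m}$. The ratio then tends to $\sqrt{1-\rho^2}\approx0.44$, although it equals $1$ at $b_2=0$.

*Two binary covariates.* Let $D$ consist of two independent Bernoulli$(1/2)$ variables. Take $b_2=\delta(1,x)^T$ and let $\delta\to0$. For $x=1$, the limiting return probabilities are $\binom{4m}{2m}16^{-m}$, and the ratio is about $0.37$. For every irrational $x$, however close to $1$, they are $\binom{2m}{m}^216^{-m}$, and the ratio is about $0.28$.

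## 5 Discussion

In model (1), one measure helps to estimate the link of another by revealing part of each subject's error. The help is reduced when a chain of subjects with matching indices leads back to the point being estimated. Discrete covariates create such chains, and rational relations among their coefficients create more.

Several questions remain open. Theorem 5 takes $n\to\infty$ before $M\to\infty$, and we have not treated polynomial growth of $M$. We have not treated adaptation to $L$ or non-Gaussian errors. Also, (A3) bounds a second derivative only for $g_1$ on $\mathcal T$. Tight bounds on the other links would define a different minimax problem.

## Appendix: Proofs

### A.1 The noise spectrum

For $\vartheta=(\vartheta_1,\dots,\vartheta_J)\in(\mathbb R^d)^J$, let $\mathcal I_{b,\vartheta}(\phi)$ be $E\{\phi[Z]^*\Omega\phi[Z]\}$ with $\phi_j(U_j)$ replaced by $e^{\mathrm i\vartheta_j^TD}\phi_j(U_j)$. Define

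$$w_\lambda(b,\vartheta)=\sup_\phi\Big\{2\operatorname{Re}\int_{\mathcal T}\phi_1-\mathcal I_{b,\vartheta}(\phi)-\lambda\|\phi\|_2^2\Big\},\qquad w=w_0,$$

where $\|\cdot\|_2$ is the Lebesgue norm. Multiplying every $\phi_j(u)$ by $e^{\mathrm i\omega u}$ shows that

$$v_b(\omega)=w(b,\omega b).\tag{9}$$

On $\mathcal H_b$, the form $\mathcal I_{b,\vartheta}$ is represented by

$$(\mathcal J\phi)_j(u)=\sum_k\Omega_{jk}E\{e^{\mathrm i(\vartheta_k-\vartheta_j)^TD}\phi_k(U_k)\mid U_j=u\}.$$

Since $\|\phi\|_{\mathcal H_b}^2=E|\phi[Z]|^2$, the spectrum of $\mathcal J$ lies between the extreme eigenvalues of $\Omega$. On $L^2(\mathbb R;\mathbb C^J)$, the same form is represented by the uniformly bounded nonnegative operator

$$\mathcal K=\int S_z^*(p_z\Omega)S_z\,\mu(dz),\qquad (S_z\phi)_j(a)=e^{\mathrm i\vartheta_j^Tz}\phi_j(a+b_j^Tz).\tag{10}$$

**Lemma 1.** *The following statements hold uniformly in $(b,\vartheta)$.*

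*(a) $\Omega_{11}^{-1}\int_{\mathcal T}f_1^{-1}\le w\le\Sigma_{11}\int_{\mathcal T}f_1^{-1}$.*

*(b) For each $\epsilon>0$, the maximizer defining $w$ is within $\epsilon$, in $\mathcal H_b$, of a function bounded by a constant $C_\epsilon$.*

*(c) $w_\lambda\uparrow w$ as $\lambda\downarrow0$.*

*(d) $w$ is uniformly continuous in $(b,\vartheta)$.*

*Proof.* For the lower bound in (a), set $\phi_j=0$ for $j\ge2$. For the upper bound, use $x^*\Omega x\ge|x_1|^2/\Sigma_{11}$.

The maximizer is

$$\psi=\kappa\sum_{m\ge0}(I-\kappa\mathcal J)^m(1_{\mathcal T}/f_1,0,\dots,0).\tag{11}$$

The series converges geometrically in $\mathcal H_b$, because $\|I-\kappa\mathcal J\|\le\|B\|<1$. Also $\mathcal J$ is uniformly bounded on $L^\infty$. Truncating the series proves (b).

The objective defining $w_\lambda$ equals $w-\mathcal I_{b,\vartheta}(\phi-\psi)-\lambda\|\phi\|_2^2$. Insert the approximation from (b), set to zero outside $\mathcal U$. This proves (c).

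For (d), it now suffices to treat $w_\lambda=\langle(\mathcal K+\lambda)^{-1}\ell,\ell\rangle$, where $\ell=(1_{\mathcal T},0,\dots,0)$. By polynomial approximation, it suffices to treat $\langle\mathcal K^m\ell,\ell\rangle$. By (10), this is a finite combination of integrals over $t\in\mathcal T$ and $z_1,\dots,z_m$. Each integrand is a phase, Lipschitz in $\vartheta$, times a product of translates of the bounded functions $p_{z_1},\dots,p_{z_m},1_{\mathcal T}$. The shifts are Lipschitz in $b$. Continuity of translation in $L^1$ and dominated convergence finish the proof. ∎

### A.2 Proof of Theorem 1(i)

Fix $\lambda>0$, take $\vartheta=0$, and put $Q=(\mathcal K+\lambda)^{-1/2}$. Let $\Pi\phi=(1_{\mathcal T}\phi_1,0,\dots,0)$. For real even $F\in C_c^\infty$, let $F_h$ be the Fourier multiplier $F(h\omega)$. Call an operator *negligible* if its Hilbert–Schmidt norm is $o(h^{-1/2})$ as $h\to0$, uniformly in $b$.

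**Lemma 2.** *The commutators $[F_h,\Pi]$ and $[F_h,Q]$ are negligible, and*

$$\|\Pi F_hQ\|_{\rm HS}^2=\frac1{2\pi}\int F(h\omega)^2w_\lambda(b,\omega b)\,d\omega+o(h^{-1}).\tag{12}$$

*Proof.* For multiplication by a bounded function $p\in L^2$,

$$h\|[F_h,p]\|_{\rm HS}^2=\int|\mathcal F^{-1}F(x)|^2\,\|p(\cdot+hx)-p\|_2^2\,dx\to0.$$

This handles $\Pi$. The operators $S_z$ are unitary and commute with $F_h$. Hence (10) and dominated convergence show that $[F_h,\mathcal K]$ is negligible.

Expand $Q$ in a binomial series in $R=I-(\mathcal K+\lambda)/C$, with $C$ chosen so that $0\le R\le1-\lambda/C$. The bound $\|[F_h,R^m]\|_{\rm HS}\le m\|R\|^{m-1}\|[F_h,R]\|_{\rm HS}$ shows that $[F_h,Q]$ is negligible.

Finally, $\|Q(e^{\mathrm i\omega\cdot}\ell)\|_2^2=w_\lambda(b,\omega b)$. By Plancherel's theorem, the integral term in (12) is exactly $\|F_h\Pi Q\|_{\rm HS}^2$, which is $O(h^{-1})$. Commuting $F_h$ and $\Pi$ proves (12). ∎

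Let $h$ minimize (4). The first-order condition gives

$$L=\frac1{2\pi nh^2}\int\omega^2(1-h^2\omega^2)_+v_b\,d\omega,\qquad \mathcal P_n(b)=\frac1{2\pi n}\int(1-h^2\omega^2)_+v_b\,d\omega.\tag{13}$$

By Lemma 1(a), $h\asymp n^{-1/5}$ and $\mathcal P_n(b)\asymp n^{-4/5}$. Fix $\epsilon\in(0,1)$, and choose $F$ with

$$F(x)^2\le(1-\epsilon)(x^{-2}-1)_+,\qquad \int\Big\{(1-x^2)_+-\frac{F^2}{1+F^2}\Big\}dx\le2\epsilon.$$

Use the prior $g=g^0+\zeta$, where $\zeta$ is the smooth Gaussian process obtained by applying $H=n^{-1/2}F_hQ$ to $\mathbb R^J$-valued white noise.

*The prior concentrates on $\mathcal G$.* Apply (12) to $x^2F(x)$ and use (13). This gives

$$E\int_{\mathcal T}\ddot\zeta_1^2\le(1-\epsilon)L+o(1).$$

The covariance operator of $\ddot\zeta_1$ has norm $O(n^{-1}h^{-4})=O(h)$. By Gaussian concentration, the Sobolev constraint fails with probability at most $e^{-c/h}$.

The standard deviation of $\zeta_j^{(k)}(u)$ is $O(h^{2-k})$. For every $q\ge2$, the inequality $\sup_{\mathcal U}|f|^q\le C_q\int_{\mathcal U}(|f|^q+|f|^{q-1}|\dot f|)$ therefore gives

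$$E\sup_{\mathcal U}|\zeta_j^{(k)}|^q=O(h^{(2-k)q-1}).$$

Taking $q$ large, we get $\sup_{\mathcal U}|\zeta_j^{(k)}|\le h^{7/4-k}$ for $k=0,1,2$, outside an event of probability $O(n^{-2})$. Interpolation then bounds the $C^{1,1/2}$ norm by $Ch^{1/4}$. Thus $P(g\notin\mathcal G)=O(n^{-2})$.

We may truncate any estimator so that $|\check g-g_1^0|\le\epsilon_0$. By the Cauchy–Schwarz inequality, its maximal risk over $\mathcal G$ is then at least the Bayes risk minus $O(n^{-1})$.

*The Bayes risk.* Given the design, the observations are linear in the white noise with Gaussian errors. Their information operator $\hat W$ satisfies

$$\langle\hat W\phi,\phi\rangle=\sum_i(H\phi)[Z_i]^*\Omega(H\phi)[Z_i].$$

The integrated posterior variance is $\operatorname{tr}\{\Pi H(I+\hat W)^{-1}H^*\Pi\}$, which is convex and decreasing in $\hat W$. Moreover,

$$E\hat W=nH^*\mathcal KH\le W:=QF_hQ^{-2}F_hQ.$$

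By Lemma 2, $W-F_h^2$ is negligible. By the resolvent identity, so is $(I+W)^{-1}-(I+F_h^2)^{-1}$. Since $\|\Pi F_hQ\|_{\rm HS}=O(h^{-1/2})$, the Bayes risk is at least

$$n^{-1}\|\Pi F_hQ(I+F_h^2)^{-1/2}\|_{\rm HS}^2-o\{(nh)^{-1}\}.$$

The function $(1+F^2)^{-1/2}-1$ belongs to $C_c^\infty$, so Lemma 2 lets us move the last factor past $Q$. By (12), the bound equals

$$\frac1{2\pi n}\int\frac{F(h\omega)^2}{1+F(h\omega)^2}\,w_\lambda(b,\omega b)\,d\omega-o(n^{-4/5}).$$

Divide by the expression for $\mathcal P_n(b)$ in (13). Let $n\to\infty$, and then let $\lambda,\epsilon\downarrow0$, using Lemma 1(c). ∎

### A.3 Proof of Theorem 1(ii)

**Lemma 3.** *With probability $1-O(n^{-2})$, uniformly in the parameters,*

$$|\hat b-b|+\max_{j,m}|\hat\alpha_j(s_m)-\alpha_j(s_m)|\le n^{-5/12},\qquad \hat\Phi=\Phi+o(1).$$

*Proof.* Fix $j$. Write $\bar y_j-\mathbf Xa=m_\theta+e$, where $m_\theta$ has entries $X_i^T(a_j-a)+g_j(U_{ij})$ and $e\sim N(0,\varsigma^2I)$. Put $\Delta_\theta=\|(I-\Pi_\theta)m_\theta\|^2$ and $k_\theta=\operatorname{rank}\Pi_\theta=O(n^{2/7})$. With the stated probability, Gaussian tail bounds give, simultaneously over the net,

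$$|\langle(I-\Pi_\theta)m_\theta,e\rangle|\le C\sqrt{\Delta_\theta\log n},\qquad \big|\|\Pi_\theta e\|^2-k_\theta\varsigma^2\big|\le Cn^{1/7}\log n,$$

and $\big|\|e\|^2/n_0-\varsigma^2\big|\le C\sqrt{\log n/n_0}$. Hence (2) equals

$$\frac{\|e\|^2}{n_0}+\frac{\Delta_\theta+O(\sqrt{\Delta_\theta\log n}+n^{1/7}\log n)}{n_0-k_\theta}.$$

At the net point nearest to $\theta_j$, piecewise linear approximation of a $C^{1,1/2}$ function gives $\Delta_\theta\le Cn^{1/7}$. Thus $\Delta_{\hat\theta_j}\le Cn^{1/7}\log n$.

For a lower bound on $\Delta_\theta$, condition on the candidate index values $A_i+b'^TD_i$. Write $m_\theta=\bar m+\tilde m$, where $\bar m$ is the conditional mean. The entries of $\tilde m$ are conditionally independent, centred, and bounded by $C\delta$, where $\delta=|\theta-\theta_j|$. Let $\Pi'$ project onto the span of $\bar m$ and the range of $\Pi_\theta$.

Hoeffding's inequality, applied to an orthonormal basis of this span, gives $\|\Pi'\tilde m\|^2\le C\delta^2n^{2/7}\log n$. Applied unconditionally with (A4), it gives $\|\tilde m\|^2\ge cn_0\delta^2/2$. Both bounds hold throughout the net with the required probability. Therefore

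$$\Delta_\theta\ge\|(I-\Pi')\tilde m\|^2\ge cn_0\delta^2/4,$$

and $|\hat\theta_j-\theta_j|^2\le Cn^{-6/7}\log^2n=o(n^{-5/6})$.

The centred curves follow an ordinary Gaussian linear model, so their coefficient errors are $O(n^{-1/2}\log n)$. The fitted link values have error

$$-(I-\Pi_{\hat\theta_j})m_{\hat\theta_j}+\mathbf X(a_j-\hat a_j)+\Pi_{\hat\theta_j}e,$$

whose mean square is $o(1)$. The claim for $\hat\Phi$ follows from concentration of the sample covariance of the true errors. ∎

**Lemma 4.** *There are kernels $K_n$, supported in $[-\log n,\log n]$, such that $K_n\to K$ in $L^2$ and*

$$|1-\mathcal FK_n(\omega)|\le\{1+o(1)\}\,\omega^2\min\{1,(\omega\log n)^2\}.$$

*Proof.* Define $\Lambda$ by $\mathcal F\Lambda=\min(1,\omega^{-2})$. Then $\Lambda\in L^1\cap H^1$ and $\ddot\Lambda=K-\delta_0$, where $\delta_0$ is the Dirac mass. Let $\chi$ be a smooth even cutoff, equal to one near zero and supported in $[-1,1]$. Put $\chi_n(x)=\chi(2x/\log n)$ and

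$$K_n^\circ=\delta_0+(\chi_n\Lambda)''=\chi_nK+2\dot\chi_n\dot\Lambda+\ddot\chi_n\Lambda.$$

Then $K_n^\circ\to K$ in $L^2$. Since $\chi_n\Lambda\to\Lambda$ in $L^1$, also $|1-\mathcal FK_n^\circ|\le\{1+o(1)\}\omega^2$.

Let $k_n$ be the triangular density on $[-\tfrac12\log n,\tfrac12\log n]$, and set $K_n=K_n^\circ+k_n-K_n^\circ*k_n$. The last two terms tend to zero in $L^2$. The bound follows from $1-\mathcal FK_n=(1-\mathcal FK_n^\circ)(1-\mathcal Fk_n)$. ∎

Now condition on an initial sample satisfying Lemma 3, and use $\hat b$ in $\phi[Z]$.

**Lemma 5.** *With probability $1-O(n^{-2})$, all step functions satisfy $\int_{\mathcal T}|\phi_1|^2\le C\hat{\mathcal I}(\phi)$, and $\hat v(\omega)\le v_{\hat b}(\omega)+o(1)$ uniformly in $\omega$.*

*Proof.* Call a bin heavy for measure $j$ if the $j$th index falls in it with probability at least $n^{-3/4}$. All bins in $\mathcal T$ are heavy for measure 1. Let $S=S(Z)$ be the set of measures whose index falls in a heavy bin. Then $P(|S|<J)=O(n^{-1/4})$.

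Let $\Omega_S$ be $(\Sigma_{SS})^{-1}$ padded with zeros, so that $\Omega_S\le\Omega$. Given $\phi$, let $\phi^\circ$ be its restriction to heavy bins, and put $\mathcal I^\circ(\phi)=E\{\phi[Z]^*\Omega_S\phi[Z]\}$. Then

$$\mathcal I^\circ(\phi)\ge c\|\phi^\circ\|_{\mathcal H_{\hat b}}^2\ge c'n^{-3/4}\|\phi^\circ\|_\infty^2.$$

We use the matrix Chernoff inequality (Tropp, 2012). It states that an average of $n_1$ independent positive semidefinite $k\times k$ matrices, each with mean $I$ and norm at most $R$, has smallest eigenvalue below $1-\epsilon$ with probability at most $ke^{-n_1\epsilon^2/(2R)}$. In an $\mathcal I^\circ$-orthonormal basis, it applies with $k=O(n^{1/2})$ and $R=O(n^{3/4})$. Since $\hat\Omega=\Omega+o(1)$, we obtain $\hat{\mathcal I}\ge\{1-o(1)\}\mathcal I^\circ$. This proves the first claim.

Let $\psi$ represent the Fourier coefficient, in the sense that $\int_{\mathcal T}e^{-\mathrm i\omega t}\phi_1=E\{\psi[Z]^*\Omega\phi[Z]\}$ for all $\phi$. Then $E\{\psi[Z]^*\Omega\psi[Z]\}=v_{\hat b}(\omega)$. By Lemma 1(b), $E\{|\psi[Z]|^2;|S|<J\}=o(1)$ uniformly in $\omega$. Apply the representation to $\phi^\circ$, split $\Omega=\Omega_S+(\Omega-\Omega_S)$, and use the Cauchy–Schwarz inequality on each part:

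$$\Big|\int_{\mathcal T}e^{-\mathrm i\omega t}\phi_1\Big|\le\{v_{\hat b}(\omega)^{1/2}+o(1)\}\,\mathcal I^\circ(\phi)^{1/2}.$$

The second claim follows. ∎

Condition also on a design satisfying Lemma 5, so that $\hat h$ is fixed. Let $\bar g$ be a step function within $Cn^{-1/2}$ of $g$. By Lemma 3,

$$Y_i=\bar g[Z_i]+O(n^{-5/12})+e_i,$$

where the remainder is nonrandom and the $e_i$ are independent and centred, with covariance at most $\{1+o(1)\}\hat\Omega^{-1}$.

Step 2 is an orthogonal projection for $\hat{\mathcal I}$. Hence Lemma 5 gives $\int_{\mathcal T}(E\tilde g_1-g_1)^2=O(n^{-5/6})$. Expansion in an $\hat{\mathcal I}$-orthonormal basis gives, for $u=\tilde g_1-E\tilde g_1$ and any real $k\in L^2$,

$$E\Big|\int_{\mathcal T}e^{-\mathrm i\omega t}u\Big|^2\le\{1+o(1)\}\frac{\hat v(\omega)}n,\qquad E\Big(\int_{\mathcal T}ku\Big)^2\le\frac{C\|k\|_2^2}n.\tag{14}$$

The smoother has squared operator norm $O(\log n)$. The squared bias inherited from $\tilde g_1$ is therefore $o(n^{-4/5})$.

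On the two boundary strips, the kernel reproduces linear functions, so the integrated squared smoothing bias is $O(n^{-1})$. By (14), the integrated variance there is $O(n^{-1/6}n^{-3/4}\log n)=o(n^{-4/5})$.

For the rest of $\mathcal T$, extend $g_1-g_1^0$ and $g_1^0$ beyond $\mathcal T$ by their tangent lines. Lemma 4 and Plancherel's theorem bound their smoothing biases in $L^2$ by $\{\sqrt L+o(1)\}\hat h^2$ and $o(\hat h^2)$, respectively. The second bound uses dominated convergence and $\hat h\log n\to0$. Together with (14), this bounds the conditional risk by $1+o(1)$ times the minimum of (3), plus $o(n^{-4/5})$.

Evaluate (3) at the minimizer $h$ of (4). Since $\hat v$ is bounded, replacing $K_n$ by $K$ changes it by $o(n^{-4/5})$. Since $|\hat b-b|/h\to0$, equation (9) and Lemma 1(d) give $v_{\hat b}=v_b+o(1)$ on $|\omega|\le1/h$. Thus the minimum is at most $\{1+o(1)\}\mathcal P_n(b)$. The excluded events contribute $O(n^{-2}\log^2n)$. ∎

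### A.4 Proofs of Theorems 2 and 3

Take $\vartheta=0$. The operator $I-\kappa\mathcal J$ has blocks $B_{jk}P_{jk}$. As in (11), $v_b=\kappa\sum_mv^{(m)}$, where

$$v^{(m)}(\omega)=\sum_{\substack{j_0,\dots,j_m\\ j_0=j_m=1}}\ \prod_{l=1}^mB_{j_{l-1}j_l}\int_{\mathcal T}\int_{\mathcal T}\frac{e^{\mathrm i\omega(u-t)}}{f_1(u)}(P_{j_0j_1}\cdots P_{j_{m-1}j_m})(t,du)\,dt$$

and $|v^{(m)}|\le\|B\|^m\int_{\mathcal T}f_1^{-1}$. Let $G_m$ be the inner sum in (5). For integrable $\varphi$, the Riemann–Lebesgue lemma removes all contributions with $u\ne t$, so

$$\lim_{h\to0}\int\varphi(x)v^{(m)}(x/h)\,dx=\int\varphi\cdot\int_{\mathcal T}G_m/f_1.$$

The same argument applies with $\mathcal T$ replaced by any measurable subset. Hence $|G_m|\le\|B\|^m$ almost everywhere, the series (5) converges, and

$$\lim_{h\to0}\int\varphi(x)v_b(x/h)\,dx=V(b)\int\varphi.\tag{15}$$

Take $\varphi=(1-x^2)_+^2$. The objective in (4) becomes $Lh^4+\{1+o(1)\}8V(b)/(15\pi nh)$, and minimizing gives the stated constant.

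The bounds in (i) follow from Lemma 1(a) and (15) on subsets of $\mathcal T$. If the indices coincide, all return probabilities are one, and $G=\kappa\sum_m(B^m)_{11}=\Sigma_{11}$. In the atomless case, $P_{j1}(u,\cdot)$ has no atoms for $j\ne1$, because the law of $D$ given $U_j=u$ is absolutely continuous with respect to $\mu$. Only the sequences $1,\dots,1$ then contribute, and $G=\kappa\sum_m(B_{11})^m=1/\Omega_{11}$.

For (ii), block inversion gives

$$(\mathcal J^{-1})_{11}=\Sigma_{11}(1-\rho^2)\sum_m\rho^{2m}(P_{12}P_{21})^m.\tag{16}$$

Applying the preceding argument to this series, on each subset of $\mathcal T$, gives (6).

For (iii), consider the sequence space with squared norm $\sum_j\sum_uf_j(u)\phi_j(u)^2$. On this space, $\mathcal E$ is represented by the same kernel $(\Omega_{jk}P_{jk})$, with the same spectral bounds. The supremum in (7) is the diagonal entry of its inverse at $(1,t)$, divided by $f_1(t)$. The Neumann series for that entry is (5). This proves Theorem 2.

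For Theorem 3, a phase common to all measures cancels in $\mathcal I_{b,\vartheta}$. By (9) and Lemma 1(d),

$$v_b(n^{1/5}x)=w(b,xc)\to w\big((b^\circ,\dots,b^\circ),xc\big)$$

uniformly in $x$. At coincident indices, $\mathcal J$ is multiplication by $\Omega\odot\Psi_t(x)$. Rescaling $h$ and $\omega$ in (4) completes the proof. ∎

### A.5 Proofs of Theorems 4 and 5

Write $\gamma_{jk}=(b_j-b_1)^T\mathbf e_k$. We use two consequences of (A5).

*Connections.* Suppose that $u$ and $u+\gamma_{jk}$ lie in $\mathcal O$. A subject with $D=\mathbf e_k$ and $U_1=u$ has $U_j=u+\gamma_{jk}$. A subject with $D=0$ and this value of $U_j$ has $U_1=u+\gamma_{jk}$. Both subjects have weights $\mu\{z\}p_z(a)$ bounded away from zero.

*Reordering.* Any sequence of steps $\pm\gamma_{jk}$ joining two points of $\mathcal O$ can be reordered to stay in $\mathcal O$. While steps of both signs remain, take one directed toward the midpoint of $\mathcal O$. It stays inside because its length is at most $|\mathcal O|/2$. The remaining steps then move monotonically to the final point.

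*Proof of Theorem 4.* Put $\gamma=b_2-b_1$. A step of $P_{12}P_{21}$ draws two covariate values $z,z'$ and moves by $\gamma^T(z-z')$. Let $q_m(t,x)$ be the probability that the vectors $z-z'$ sum to $x\in\mathbb Z^d$ in $m$ steps from $t$. Keeping the phases in (16) gives

$$w(b,(0,\vartheta))=\sum_{x\in\mathbb Z^d}c_x(b)e^{\mathrm i\vartheta^Tx},$$

where

$$c_x(b)=\Sigma_{11}(1-\rho^2)\sum_m\rho^{2m}\int_{\mathcal T}q_m(t,x)\frac{1_{\mathcal T}(t+\gamma^Tx)}{f_1(t+\gamma^Tx)}\,dt\ge0.$$

By Lemma 1(d), each Fourier coefficient $c_x(b)$ is continuous in $b$, and so is their sum $w(b,0)$. Scheffé's lemma shows that $b\mapsto(c_x(b))_x$ is continuous in $\ell^1$. By (9) and (15),

$$V(b)=\sum_{x:\,\gamma^Tx=0}c_x(b).$$

Each inequality $\gamma^Tx\ne0$ persists near $b$. Consequently,

$$c_0(b)=\liminf_{b'\to b}V(b')\le\limsup_{b'\to b}V(b')\le V(b).$$

The equality holds because $V\ge c_0$, with equality on the dense set of rationally independent differences.

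If the coordinates of $\gamma$ are rationally independent, then $V(b)=c_0(b)$, and $V$ is continuous at $b$. Otherwise, choose an integer vector $x\ne0$ with $\gamma^Tx=0$. The connection and reordering properties give $q_{\|x\|_1}(t,x)>0$ for $t\in\mathcal T$. Since $\rho\ne0$, we get $c_x(b)>0$, and so $V(b)>c_0(b)$. ∎

*Proof of Theorem 5.* Under (8), $\Phi N=N(M\tau^21_J1_J^T+\sigma^2I)$. Thus $\Sigma=\tau^21_J1_J^T+\sigma^2I/M$, and

$$x^T\Omega x\asymp|x|^2+M\sum_j(x_j-x_1)^2.\tag{17}$$

Choose $p_z$ to vanish wherever an index would leave $\mathcal U$. Let $\Gamma$ be the subgroup of $\mathbb R$ generated by the $\gamma_{jk}$. It is free abelian of rank $r$. All indices of a subject lie in one coset of $\Gamma$. Fix $t\in\mathcal T$; the constants below do not depend on $t$ or $M$.

If $r\le1$, the set $(t+\Gamma)\cap\mathcal U$ has bounded cardinality. Let every $\phi_j$ be its indicator. The terms multiplied by $M$ in (17) vanish, so (7) gives $G(t)/f_1(t)\ge c$. The upper bound follows from $G\le\Sigma_{11}$.

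For $r\ge2$, we compare (7) with a lattice, by the standard method of comparing network energies along paths (Lyons & Peres, 2016, Chapter 2). For finitely supported $\varphi$ on $\mathbb Z^{r-1}$, put

$$\mathcal E_0(\varphi)=\sum_y\varphi(y)^2+M\sum_{y\sim y'}\{\varphi(y)-\varphi(y')\}^2,$$

where the second sum is over nearest-neighbour edges.

A nonzero $\gamma_{jk}$ is an integer multiple of a primitive element of $\Gamma$. We can therefore choose a basis $\nu_1,\dots,\nu_r$ of $\Gamma$ with $0<\nu_r\le|\mathcal O|$. Define

$$\operatorname{pr}\Big(t+\sum_lx_l\nu_l\Big)=(x_1,\dots,x_{r-1}).$$

Every fibre of $\operatorname{pr}$ meets $\mathcal O$, and contains at most $1+|\mathcal U|/\nu_r$ points of $\mathcal U$.

Given $\varphi$, let every $\phi_j$ equal $\varphi\circ\operatorname{pr}$ on $(t+\Gamma)\cap\mathcal U$ and zero elsewhere. The indices of one subject have projections a bounded distance apart, and each fibre involves boundedly many terms of $\mathcal E$. Hence (17) gives $\mathcal E(\phi)\le C\mathcal E_0(\varphi)$, with $\phi_1(t)=\varphi(0)$.

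Conversely, choose a point $u_y\in\mathcal O$ in each fibre, with $u_0=t$. Given $\phi$, set $\varphi(y)=\phi_1(u_y)$. For neighbouring $y,y'$, the difference $u_y-u_{y'}$ belongs to a fixed finite subset of $\Gamma$. By reordering, the two points are joined inside $\mathcal O$ by boundedly many steps $\pm\gamma_{jk}$. Each such edge is used by boundedly many pairs $y,y'$. The connection property, (17) and the Cauchy–Schwarz inequality give $\mathcal E_0(\varphi)\le C\mathcal E(\phi)$.

By (7) and Fourier transformation on the lattice,

$$\frac{G(t)}{f_1(t)}\asymp\sup_\varphi\frac{\varphi(0)^2}{\mathcal E_0(\varphi)}=\frac1{(2\pi)^{r-1}}\int_{[-\pi,\pi]^{r-1}}\frac{d\omega}{1+4M\sum_l\sin^2(\omega_l/2)}.$$

The integral has order $M^{-1/2}$ in dimension one, $M^{-1}\log M$ in dimension two, and $M^{-1}$ in higher dimensions. Integrating over $\mathcal T$ completes the proof. ∎
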